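\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rel}{\mathcal{E}_n}
\newcommand{\RV}{\mathrm{RV}_\alpha}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Price of Beating the Best Winsorization in Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Importance sampling estimates can be stabilized by winsorizing, which needs no model, or by extrapolating the tail, which can be more accurate when the tail model is right. This paper determines the trade-off between the two for independent, identically distributed, nonnegative terms with finite mean. Call an estimator $\rho$-safe if, for every such distribution, its mean squared error is at most $\rho$ times that of the best winsorization level. Any estimator becomes safe once it is clipped to an interval around a winsorized mean. A finite-sample converse without tail assumptions shows that, for large $\rho$ and $n/\rho$, the error caused by clipping is essentially unavoidable. For tails that are regularly varying with index $\alpha\in(1,2)$, the largest asymptotic factor by which a $\rho$-safe estimator can improve on the best winsorization is $\exp\{(1+o(1))\rho z_\alpha^2/2\}$ as $\rho\to\infty$, where $z_\alpha$ is the positive zero of a parabolic cylinder function. One estimator attains this exponent, to any prescribed relative accuracy, for all such tails, without knowing $\alpha$ and without second-order conditions. No estimator achieves a diverging improvement on all of them.
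\end{abstract}

\maketitle

\section{Introduction}

Let $p$ be a target density and $f\geq0$ a function with $\theta=\int fp<\infty$. Given independent draws $X_1,\ldots,X_n$ from a proposal density $q$ that is positive wherever $fp$ is, importance sampling estimates $\theta$ by the average of the terms
\[
Y_i=f(X_i)\frac{p(X_i)}{q(X_i)}.
\]
Write $P$ for their common law and $S(y)=\Pr[Y_1>y]$ for its tail. The variance of $P$ is often infinite. For instance, take $f(x)=x$, with $p$ exponential of mean $\lambda>2$ and $q$ exponential of mean one. Then $S(y)$ is asymptotic to a multiple of $y^{-\alpha}(\log y)^\alpha$, where $\alpha=\lambda/(\lambda-1)\in(1,2)$.

One remedy is to average the winsorized terms $Y_i^M=\min(Y_i,M)$, as in \cite{ionides}. This has bias $b(M)=\E[(Y_1-M)_+]$ in absolute value, and an oracle who chooses $M$ knowing $P$ obtains the mean squared error
\begin{equation}\label{eq:oracle}
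R_n(P)=\inf_{M\geq0}\left\{\frac{\V[Y_1^M]}{n}+b(M)^2\right\}.
\end{equation}
Orenstein \cite{orenstein} used the Balancing Principle to select $M$ from the data and compete with the best level without modelling the tail. The other remedy is to model the tail and estimate the bias by extrapolation (see \cite{peng}, \cite{johansson}, \cite{fithian} and \cite{vehtari}). The guarantees for those methods depend on the tail model, which is the reason \cite{orenstein} avoids them.

The question this leaves is whether one has to choose. How much can be gained over (\ref{eq:oracle}) while keeping a guarantee for every distribution? To make this precise, say that an estimator $T=T(Y_1,\ldots,Y_n)$ is \emph{$\rho$-safe} if
\[
\E_P[(T-\theta)^2]\leq\rho\,R_n(P)\qquad\text{for every law $P$ on $[0,\infty)$ with finite mean $\theta$.}
\]
For non-degenerate $P$ one has $R_n(P)>0$, and the relative error of $T$ is
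\[
\Rel(T,P)=\E_P[(T-\theta)^2]/R_n(P).
\]
Let $\RV$ be the class of laws on $[0,\infty)$ such that $S(xy)/S(y)\to x^{-\alpha}$ as $y\to\infty$, for all $x>0$. For $1<\alpha<2$, let $z_\alpha\in(0,1)$ be the unique positive zero of
\begin{equation}\label{eq:H}
H(z)=\int_0^\infty\left(e^{-zx-x^2/2}-1+zx\right)x^{-\alpha-1}\,dx.
\end{equation}
Equivalently, $z_\alpha$ is the positive zero of the parabolic cylinder function $D_\alpha$. The next result follows from the finite-sample statements of Section \ref{sec:theory}.

\begin{theorem}\label{thm:intro}
Fix $\delta\in(0,1)$. For every sufficiently large $\rho$ there are estimators $\hat\theta_n^\rho$, depending only on $\rho$ and $\delta$, that are $\rho$-safe for all $n\geq n_0(\delta)$ and have the following property. For each $\alpha\in(1,2)$ there is $\rho_0(\alpha,\delta)$ such that, for all $\rho\geq\rho_0$ and every $P\in\RV$,
\begin{equation}\label{eq:upper}
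\limsup_{n\to\infty}\Rel(\hat\theta_n^\rho,P)\leq\exp\left\{-(1-\delta)\,\rho z_\alpha^2/2\right\}.
\end{equation}
Conversely, for the same $\rho$ and $P$, any estimators $T_n$ that are $\rho$-safe for all large $n$ satisfy
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\Rel(T_n,P)\geq\exp\left\{-(1+\delta)\,\rho z_\alpha^2/2\right\}.
\end{equation}
\end{theorem}

In words, the best winsorization can be beaten by any fixed factor $G$ at every law in $\RV$ at once. The cost is a worst-case loss by a factor $(2/z_\alpha^2+o(1))\log G$ as $G\to\infty$. The converse applies even to estimators designed for the single law $P$, so adapting to $\alpha$ and to the shape of the tail costs nothing in the exponent. The gain cannot be made infinite: by Proposition \ref{prop:counter}, no estimator, safe or not, has relative error tending to zero on all of $\RV$.

The method is not tied to regular variation. It takes an arbitrary candidate estimator and clips it to $t$ standard errors around a winsorized mean. Theorem \ref{thm:general} shows that, for large $t$ and $n/t^2$, every comparably safe estimator suffers essentially the error that clipping introduces. This holds for every non-degenerate law on $[0,\infty)$ with a finite mean.

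Earlier theory for winsorized and trimmed means gives upper bounds, or optimality over moment classes and neighborhoods (see \cite{rivest}, \cite{devroye}, \cite{dang}, \cite{oliveira} and \cite{vanparys}). It does not give the trade-off above. Clipping an estimator to protect its worst-case risk goes back to \cite{hodges}, \cite{efron} and \cite{bickel}. A logarithmic price for superefficiency is familiar from Gaussian models \cite{lepskii, brown}, and Lemma \ref{lem:change} is a variant of the argument used there. The number $z_\alpha^2/2$ is the tail exponent of self-normalized sums, found in \cite{logan} and proved by Shao \cite{shao}. The contribution here is to show that self-normalized deviations govern all safe estimators, and to construct an estimator that reaches this limit.

\section{Theoretical Results}\label{sec:theory}

Throughout, $Y_1,\ldots,Y_n$ are independent and nonnegative, with law $P$ and finite mean $\theta$. Their order statistics are $Y_{(1)}\geq\cdots\geq Y_{(n)}$. Fix an integer $k\geq2$ and a number $t>0$, and assume $n\geq2k$. Winsorize at the $k$th largest term by setting $\tilde Y_i=\min(Y_i,Y_{(k)})$, and let
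\[
\hat\theta=\frac1n\sum_{i=1}^n\tilde Y_i,\qquad
\hat\sigma^2=\frac1n\sum_{i=1}^n(\tilde Y_i-\hat\theta)^2,\qquad
I=\left[\hat\theta-\frac{t\hat\sigma}{\sqrt n},\ \hat\theta+\frac{t\hat\sigma}{\sqrt n}\right].
\]
For any estimator $T$, let $T^I$ be the point of $I$ nearest to $T$. Define
\[
\rho(k,t)=\left(t\sqrt{\tfrac{k}{k-1}}+\sqrt{3k+3}\right)^2,\qquad
\kappa_n(P)=\frac{\E[\dist(\theta,I)^2]}{R_n(P)}.
\]
The ratio $\rho(k,t)/t^2$ is as close to one as desired if first $k$ and then $t$ is taken large.

\begin{proposition}\label{prop:safe}
For every estimator $T$, the clipped estimator $T^I$ is $\rho(k,t)$-safe. For every non-degenerate $P$, one has $\kappa_n(P)\leq3k+3$ and
\[
\Rel(T^I,P)\leq\Rel(T,P)+\kappa_n(P).
\]
\end{proposition}

\begin{proof}
Fix $M\geq0$ and write $Y_i=A_i+B_i$, with $A_i=Y_i^M$ and $B_i=(Y_i-M)_+$. Let $\mu=\E[A_1]$, $v=\V[A_1]/n$ and $b=b(M)$. Both parts are non-decreasing functions of $Y_i$, so $\tilde Y_i=\tilde A_i+\tilde B_i$, where each part is winsorized at its own $k$th largest value.

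Put $\Sigma=\sum_i\tilde B_i$. At least $k$ of the $\tilde B_i$ equal their maximum, so $\tilde B_i\leq\Sigma/k$ and $\sum_i\tilde B_i^2\leq\Sigma^2/k$. Hence $(1-1/k)\Sigma^2\leq\sum_{i\neq j}B_iB_j$, which gives
\begin{equation}\label{eq:B}
\E[\Sigma^2]\leq\frac{k}{k-1}n^2b^2,\qquad\E\Big[\sum_i\tilde B_i^2\Big]\leq\frac{n^2b^2}{k-1}.
\end{equation}
The sample standard deviation is a seminorm and does not increase under winsorization. Therefore
\[
\|\hat\sigma/\sqrt n\|_2\leq\sqrt v+\frac{b}{\sqrt{k-1}}\leq\sqrt{\tfrac k{k-1}}\,\sqrt{v+b^2}.
\]
Next,
\[
0\leq\sum_i(A_i-\tilde A_i)\leq\sum_{j<k}\left(A_{(j)}-A_{(k+j-1)}\right)\leq\sqrt{2k-2}\,\Big(\sum_i(A_i-\mu)^2\Big)^{1/2},
\]
and $\E[(\Sigma/n-b)^2]\leq3b^2$ by (\ref{eq:B}). Since $(1+\sqrt{2k-2})^2\leq3k$,
\[
\|\hat\theta-\theta\|_2\leq(1+\sqrt{2k-2})\sqrt v+\sqrt3\,b\leq\sqrt{3k+3}\,\sqrt{v+b^2}.
\]
Take the infimum over $M$. Safety follows from $|T^I-\theta|\leq|\hat\theta-\theta|+t\hat\sigma/\sqrt n$, and the bound on $\kappa_n$ from $\dist(\theta,I)\leq|\hat\theta-\theta|$. The last claim holds because $|T^I-\theta|\leq\max\{|T-\theta|,\dist(\theta,I)\}$.
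\end{proof}

Thus clipping adds at most $\kappa_n(P)$ to the relative error. Showing that this is unavoidable takes three lemmas. The first relates $\kappa_n(P)$ to an ordinary self-normalized sum.

Let $S^{-1}(s)=\inf\{y\geq0:S(y)\leq s\}$. Represent $Y_i=S^{-1}(U_i)$ with independent uniform variables $U_i$, ordered as $U_{(1)}<\cdots<U_{(n)}$. Let $\mathcal J$ be the set of the $n-k$ indices with $U_i>U_{(k)}$, and define
\[
Z'=\sum_{i\in\mathcal J}(Y_i-\theta),\qquad W'=\Big(\sum_{i\in\mathcal J}(Y_i-\theta)^2\Big)^{1/2},
\]
\[
x=\frac{t}{\sqrt{1+t^2/n}}-\sqrt k,\qquad\xi=\frac{|Z'|}{n}\,\mathbf 1\{|Z'|>xW'\}.
\]
An elementary fact will be used twice. If the numbers $d_i\geq0$ are each at most $1/(2r)$ of their sum, then summing over one index at a time gives
\begin{equation}\label{eq:tuples}
\Big(\frac12\sum_id_i\Big)^r\leq\sum_{i_1,\ldots,i_r\text{ distinct}}d_{i_1}\cdots d_{i_r}.
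\end{equation}

\begin{lemma}\label{lem:reduce}
Let $P$ be non-degenerate.
\begin{enumerate}
\item[(i)] If $x\geq\sqrt k$, then $\dist(\theta,I)\leq2\xi$.
\item[(ii)] If $r\geq2$ is an integer and $x\geq4r$, then $\|\xi\|_r\leq C_{k,r}\sqrt{R_n(P)}$, where $C_{k,r}$ depends only on $k$ and $r$.
\item[(iii)] For $\lambda>0$, one has $\Pr[nU_{(k)}>\lambda]\leq2^ke^{-\lambda/2}$. For every permutation-invariant Borel set $E\subset\R^{n-k}$,
\[
\Pr\left[(Y_i)_{i\in\mathcal J}\in E,\ nU_{(k)}\leq\lambda\right]\leq\lambda^k\,\Pr[(Y_1,\ldots,Y_{n-k})\in E].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Z=\sum_i(\tilde Y_i-\theta)$ and $W^2=\sum_i(\tilde Y_i-\theta)^2=n\hat\sigma^2+Z^2/n$. Then $\theta\notin I$ exactly when $|Z|>(x+\sqrt k)W$. Moreover $W'\leq W$, and $|Z-Z'|\leq\sqrt kW$ by Cauchy--Schwarz. On this event, therefore, $|Z'|>xW$ and $|Z|\leq2|Z'|$.

(ii) Put $s=n\sqrt{2R_n(P)}$. In the notation of the previous proof, choose $M$ with $v+b^2\leq s^2/n^2$. Let $L_i$ be $Y_i-\theta$ clipped to $[-s,s]$, and let $D_i=|Y_i-\theta-L_i|$. From $Y_i-\theta=(A_i-\mu)+(B_i-b)$,
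\[
D_i\leq(A_i-\mu)^2/s+|B_i-b|,\qquad L_i^2\leq2(A_i-\mu)^2+2s|B_i-b|.
\]
Thus $|\E[L_i]|\leq\E[D_i]\leq3s/n$ and $\E[L_i^2]\leq6s^2/n$. Since $|L_i|\leq s$, Rosenthal's inequality gives $\|\sum_iL_i\|_r\leq C_rs$. Now
\[
|Z'|\leq\Big|\sum_{i=1}^nL_i\Big|+ks+\sum_{i\in\mathcal J}D_i.
\]
If the last sum is at most $|Z'|/2$, then $|Z'|\leq2|\sum_iL_i|+2ks$. Suppose instead that it exceeds $|Z'|/2$ and that $\xi>0$. Then $D_i\leq W'<|Z'|/x$ for $i\in\mathcal J$, so each term is at most $1/(2r)$ of the sum. By (\ref{eq:tuples}), $(|Z'|/4)^r$ is at most the sum of $D_{i_1}\cdots D_{i_r}$ over all distinct indices in $\{1,\ldots,n\}$. That sum has expectation at most $(3s)^r$, and the two cases together prove (ii).

(iii) For $\lambda\leq n$, the number $K$ of $U_i$ below $\lambda/n$ satisfies $\Pr[K<k]\leq2^k\E[2^{-K}]\leq2^ke^{-\lambda/2}$. For $\lambda>n$ the event is empty. The second bound is a union bound over the $\binom nk$ possible complements of $\mathcal J$, using independence.
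\end{proof}

The second lemma says that a safe estimator must sometimes err under $P$, because $P$ sometimes produces samples typical of a light-tailed law with another mean.

\begin{lemma}\label{lem:change}
Let $T$ be $\rho$-safe and $0<\varepsilon<1/2$. Let $Q\ll P$ have mean $\theta_Q$ and variance $V_Q$, and put $\ell=\log(dQ/dP)$ and $D=|\theta_Q-\theta|>0$. If $\rho V_Q/n\leq(1-2\varepsilon)^2D^2$ and $\E_Q[\ell^2]<\infty$, then
\[
\E_P[(T-\theta)^2]\geq\frac{\varepsilon^3D^2}{2}\exp\left\{-n\E_Q[\ell]-\sqrt{2n\E_Q[\ell^2]/\varepsilon}\right\}.
\]
\end{lemma}

\begin{proof}
Since $R_n(Q)\leq V_Q/n$, safety and Markov's inequality give
\[
Q^n\left[|T-\theta_Q|>(1-\varepsilon)D\right]\leq\left(\frac{1-2\varepsilon}{1-\varepsilon}\right)^2\leq1-\varepsilon.
\]
Hence $|T-\theta|\geq\varepsilon D$ with $Q^n$-probability at least $\varepsilon$. By Chebyshev's inequality, $\sum_i\ell(Y_i)\leq n\E_Q[\ell]+\sqrt{2n\E_Q[\ell^2]/\varepsilon}$ with $Q^n$-probability at least $1-\varepsilon/2$. Change measure on the intersection of the two events.
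\end{proof}

The third lemma builds such a law $Q$ from any deviation of the first two sample moments. Its first step is Csisz\'ar's conditioning argument \cite{csiszar}. The second step makes the log-likelihood concentrate, which is needed for a sharp exponent.

\begin{lemma}\label{lem:tilt}
Let $X=Y-\theta$ or $X=\theta-Y$, where $Y\sim P$, and let $X_1,\ldots,X_N$ be independent copies of $X$. Suppose that, for some $\Delta,w>0$ and finite $K$,
\[
\Pr\Big[\frac1N\sum_iX_i\geq\Delta,\ \frac1N\sum_iX_i^2\leq w\Big]=e^{-NK}.
\]
Then for $0<\varepsilon<1/2$ there is $Q\ll P$, with $\ell=\log(dQ/dP)$, such that
\[
\E_Q[X]\geq(1-\varepsilon)\Delta,\quad\E_Q[X^2]\leq\frac w{1-\varepsilon},\quad\E_Q[\ell]\leq\frac K{1-\varepsilon},\quad\E_Q[\ell^2]\leq8K+\frac{216K^2w}{\varepsilon^2\Delta^2}.
\]
\end{lemma}

\begin{proof}
Note that $K>0$, as $\E[X]=0$. Conditioned on the event, the sample has relative entropy $NK$ with respect to $P^N$, and its coordinates share a marginal law $Q_0$. Let $\ell_0=\log(dQ_0/dP)$. Superadditivity of relative entropy gives $\E_{Q_0}[\ell_0]\leq K$. Also $\E_{Q_0}[X]\geq\Delta$ and $\Delta^2\leq\E_{Q_0}[X^2]\leq w$.

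Let $\psi(u)=ue^u-e^u+1\geq0$, so that $\E_P[\psi(\ell_0)]=\E_{Q_0}[\ell_0]$. One has
\[
ue^u\leq3\psi(u)\quad(u\geq1),\qquad u^2e^u\leq4\psi(u)\quad(u\leq2).
\]
The first inequality gives $\E_{Q_0}[\ell_0;\ell_0>1]\leq3K$. Consequently the set
\[
F=\left\{\ell_0>\max\Big(1,\ \frac{3K}\varepsilon\big(1+|X|/\Delta\big)\Big)\right\}
\]
satisfies $\E_{Q_0}[1+|X|/\Delta;F]\leq\varepsilon$. Take $Q=Q_0(\,\cdot\mid F^c)$. The first two claims are immediate. With $a=Q_0(F^c)\geq1-\varepsilon$, one has $\ell=\ell_0-\log a$ on $F^c$. Since $\ell_0>1$ on $F$,
\[
a\,\E_Q[\ell]=\E_{Q_0}[\ell_0;F^c]-a\log a\leq K-(1-a)-a\log a\leq K.
\]
Finally, $\E_Q[\ell^2;\ell\leq2]\leq4\E_Q[\ell]\leq8K$. Where $\ell>2$ one has $\ell_0>1$, so $\ell\leq2\ell_0\leq(6K/\varepsilon)(1+|X|/\Delta)$. The last claim follows from $\E_Q[(1+|X|/\Delta)^2]\leq6w/\Delta^2$.
\end{proof}

These lemmas yield a converse to Proposition \ref{prop:safe} with no condition on the tail.

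\begin{theorem}\label{thm:general}
Fix $k\geq2$ and $\delta\in(0,1)$. There are constants $c,t_0>0$, depending only on $k$ and $\delta$, such that the following holds whenever $t\geq t_0$ and $n\geq t_0t^2$. For every $(1-\delta)t^2$-safe estimator $T$ and every non-degenerate law $P$ on $[0,\infty)$ with finite mean,
\[
\Rel(T,P)\geq c\,\kappa_n(P)^{1+\delta}.
\]
\end{theorem}

\begin{proof}
Assume $\kappa_n(P)>0$. Write $R=R_n(P)$, $\rho=(1-\delta)t^2$, $N=n-k$ and $e^{-d}=\min\{1,\kappa_n(P)\}$. In this proof $C$ denotes absolute constants. Let $\varepsilon$ be a small absolute multiple of $\delta$, and let $\Lambda=d+\Lambda_0$, where $\Lambda_0$ is large in terms of $k$ and $\varepsilon$. Take $t_0$ so large that $k/n\leq\varepsilon$, that $\rho/x^2\leq1-\delta/2$, and that $x$ is large in terms of $k$ and $\varepsilon$.

The first step is to find a single scale at which $I$ misses $\theta$. By Lemma \ref{lem:reduce}, $\E[\xi^2]\geq Re^{-d}/4$ and $\E[\xi^4]\leq C_{k,4}^4R^2$. Consider the three events
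\[
\{\xi<\sqrt R\,e^{-\Lambda}\},\qquad\{\xi>\sqrt R\,e^{\Lambda}\},\qquad\{nU_{(k)}>10\Lambda\}.
\]
Each contributes to $\E[\xi^2]$ at most $Re^{-2\Lambda}$ times a constant depending on $k$. For the second this follows from the fourth moment, and for the third from Cauchy--Schwarz and Lemma \ref{lem:reduce}(iii). At least $Re^{-d}/8$ therefore remains once they are removed.

Cover the remaining range of $\xi$ by at most $5\Lambda/\varepsilon$ intervals $[y,(1+\varepsilon)y)$, and split according to the sign of $Z'$. For some $y\leq\sqrt Re^\Lambda$ and some sign,
\[
y^2\,\Pr\left[\pm Z'\geq ny,\ W'\leq(1+\varepsilon)ny/x,\ nU_{(k)}\leq10\Lambda\right]\geq\frac{\varepsilon Re^{-d}}{320\Lambda}.
\]
With this sign, put $X_i=\pm(Y_i-\theta)$, $\Delta=ny/N$ and $w=(1+\varepsilon)^2N\Delta^2/x^2$. Write $e^{-J}$ for the probability in Lemma \ref{lem:tilt}. By Lemma \ref{lem:reduce}(iii),
\begin{equation}\label{eq:scale}
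y^2e^{-J}\geq\frac{\varepsilon Re^{-d}}{320\Lambda(10\Lambda)^k}\geq Re^{-d-\varepsilon\Lambda}.
\end{equation}
In particular, $J\leq4\Lambda$.

Now take the law $Q$ of Lemma \ref{lem:tilt}, with $K=J/N$. Its mean differs from $\theta$ by $D\geq(1-\varepsilon)\Delta\geq y/2$, and
\[
\frac{\rho V_Q}n\leq\frac{(1+\varepsilon)^2}{(1-\varepsilon)^3}\,\frac\rho{x^2}\,D^2\leq(1-2\varepsilon)^2D^2.
\]
Moreover,
\[
n\E_Q[\ell]\leq\frac{J}{(1-\varepsilon)^2}\leq J+C\varepsilon\Lambda,\qquad
n\E_Q[\ell^2]\leq C\Lambda+\frac{C\Lambda^2}{\varepsilon^2x^2}\leq\varepsilon^3\Lambda^2.
\]
Lemma \ref{lem:change} and (\ref{eq:scale}) give
\[
\E_P[(T-\theta)^2]\geq\frac{\varepsilon^3}8y^2e^{-J-C\varepsilon\Lambda}\geq\frac{\varepsilon^3}8R\,e^{-d-(C+1)\varepsilon(d+\Lambda_0)}.
\]
To finish, take $(C+1)\varepsilon\leq\delta$ and use $e^{-d}\geq\kappa_n(P)/(3k+3)$.
\end{proof}

Applying Proposition \ref{prop:safe} to the constant candidate equal to the mean of $P$ shows that some $\rho(k,t)$-safe estimator has relative error at most $\kappa_n(P)$. So $\kappa_n(P)$ is the best relative error available at $P$, up to a constant factor, a power close to one, and a factor close to one in the safety level.

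The next step is to evaluate this limit for $P\in\RV$ with $1<\alpha<2$. Put $\gamma=1/\alpha$, $a_n=S^{-1}(1/n)$ and $\nu(dx)=\alpha x^{-\alpha-1}dx$ on $(0,\infty)$. The following facts are standard \cite[Section 1.5]{bingham}. As $s\downarrow0$, one has $S(S^{-1}(s))\sim s$, and $S^{-1}(sx)/S^{-1}(s)\to x^{-\gamma}$ locally uniformly in $x>0$. As $u\to\infty$, one has $u^2S(u)\to\infty$ and, by Karamata's theorem,
\begin{equation}\label{eq:karamata}
b(u)\sim\frac{uS(u)}{\alpha-1},\qquad\E[\min(Y_1,u)^2]\sim\frac{2u^2S(u)}{2-\alpha}.
\end{equation}
The bias $b(M)$ is non-increasing and $\V[Y_1^M]$ is non-decreasing in $M$ (see \cite{orenstein}). Comparing each level with $M=a_n$ shows that, for large $n$,
\begin{equation}\label{eq:Rorder}
\sqrt{R_n(P)}\asymp b(a_n)\asymp a_n/n,
\end{equation}
with constants depending only on $\alpha$.

If $\varphi$ is continuously differentiable, with $\varphi(0)=0$ and $|\varphi'(x)|\leq C\min(x,1)$, then
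\begin{equation}\label{eq:levy}
\frac{\E[\varphi(Y_1/u)]}{S(u)}=\int_0^\infty\varphi'(x)\frac{S(ux)}{S(u)}\,dx\longrightarrow\int_0^\infty\varphi'(x)x^{-\alpha}dx=\int\varphi\,d\nu.
\end{equation}
Indeed, (\ref{eq:karamata}) gives the case $\varphi'(x)=\min(x,1)$, and the general case follows by dominated convergence with varying majorants.

The function $H$ in (\ref{eq:H}) is strictly convex on $\R$. It satisfies $H(0)<0$, and $H(1)>0$ because $e^{-x-x^2/2}>1-x$. So it has a unique positive zero $z_\alpha$, which lies in $(0,1)$. For $0<z\leq1$, the bound $\sinh(zx)\leq zx\,e^{x^2/6}$ gives $H(-z)<H(z)$. Hence
\begin{equation}\label{eq:Hneg}
H(\zeta)<0\qquad\text{whenever }|\zeta|<z_\alpha.
\end{equation}

The next bound is the upper half of a moderate deviation theorem of Shao \cite{shao}. A proof is included because the dependence of the constants on $P$ matters.

\begin{lemma}\label{lem:shao}
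Let $P\in\RV$ with $1<\alpha<2$, and let $0<\zeta<z_\alpha$ and $0<\varepsilon<1$. Put $Z=\sum_i(Y_i-\theta)$ and $W^2=\sum_i(Y_i-\theta)^2$. There are $C=C(\alpha,\zeta,\varepsilon)$ and $N_0=N_0(P,\zeta,\varepsilon)$ such that, for all $x\geq1/\zeta$ and $n\geq N_0x^2$,
\[
\Pr[|Z|>xW]\leq Cx^2\exp\{-(1-\varepsilon^2)\zeta^2x^2/2\}.
\]
\end{lemma}

\begin{proof}
Let $\varphi(y)=e^{\pm\zeta y-y^2/2}-1\mp\zeta y$. Since $|\varphi'(y)|\leq C|y|$, replacing $Y_1$ by $Y_1-\theta$ changes $\E[\varphi(Y_1/u)]$ by $O(u^{-2})=o(S(u))$. By (\ref{eq:levy}) and (\ref{eq:Hneg}), there are $c=c(\alpha,\zeta)>0$ and $u_0$ such that, for both signs and all $u\geq u_0$,
\begin{equation}\label{eq:mgf}
\E\exp\left\{\pm\frac{\zeta Z}u-\frac{W^2}{2u^2}\right\}\leq e^{-cnS(u)}.
\end{equation}
Put $u_j=u_0(1+\varepsilon)^j$, enlarging $u_0$ so that $S(u_j)\geq(1+\varepsilon)S(u_{j+1})$ for all $j$.

For $N_0$ large, $\Pr[W<xu_0]\leq e^{x^2u_0^2}(\E e^{-(Y_1-\theta)^2})^n\leq e^{-x^2}$. Splitting each $Y_i$ at $a_n$ and using (\ref{eq:karamata}) gives $\E[W]\leq Ca_n$, so $\Pr[W>a_ne^{x^2}]\leq Ce^{-x^2}$.

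Outside these two events there is $j\geq0$ with $u_j\leq a_ne^{x^2}$ and $\zeta x\leq W/u_j<(1+\varepsilon)\zeta x$. If also $|Z|>xW$, then
\[
\frac{\zeta|Z|}{u_j}-\frac{W^2}{2u_j^2}\geq\frac{(1-\varepsilon^2)\zeta^2x^2}2.
\]
Apply Markov's inequality to (\ref{eq:mgf}) and sum over $j$ and the two signs. The factors $e^{-cnS(u_j)}$ with $u_j\leq a_n$ have a bounded sum, because $nS(u_j)$ is at least $1/2$ and grows geometrically as $j$ decreases. There are at most $Cx^2$ other values of $j$.
\end{proof}

\begin{theorem}\label{thm:rv}
Fix $\alpha\in(1,2)$, $k\geq2$ and $\delta\in(0,1)$. There is $t_0=t_0(\alpha,k,\delta)$, and for each $P\in\RV$ there is $N_0=N_0(P,k,\delta)$, such that for all $t\geq t_0$ and $n\geq N_0t^2$:
\begin{enumerate}
\item[(i)] $\kappa_n(P)\leq\exp\{-(1-\delta)z_\alpha^2t^2/2\}$;
\item[(ii)] every $t^2$-safe estimator $T$ has $\Rel(T,P)\geq\exp\{-(1+\delta)z_\alpha^2t^2/2\}$.
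\end{enumerate}
\end{theorem}

\begin{proof}
(i) Use Lemma \ref{lem:reduce}(iii) with $\lambda=2t^2$, and Lemma \ref{lem:shao} with $n-k$ observations, to get
\[
\Pr[\xi>0]\leq2^ke^{-t^2}+C(2t^2)^kx^2\exp\{-(1-\varepsilon^2)\zeta^2x^2/2\}.
\]
By H\"older's inequality and the other parts of Lemma \ref{lem:reduce},
\[
\kappa_n(P)\leq4C_{k,r}^2\,\Pr[\xi>0]^{1-2/r}.
\]
Choose $\zeta$ close to $z_\alpha$, $\varepsilon$ small and $r$ large. Then choose $t_0$ and $N_0$ so that $x/t$ is close to one and the polynomial factors are absorbed. Only $N_0$ depends on $P$.

(ii) Write $z=z_\alpha$ and $g(y)=e^{-zy-y^2/2}$, and set
\[
\mu_1=\int y(1-g(y))\,\nu(dy),\qquad\mu_2=\int y^2g(y)\,\nu(dy).
\]
The function $\varphi(y)=g(y)-1+zy$ has $\int\varphi\,d\nu=\alpha H(z)=0$. Integration by parts gives $\int y\varphi'(y)\,\nu(dy)=0$, that is,
\begin{equation}\label{eq:identity}
\mu_2=z\mu_1.
\end{equation}
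Let $Q$ have density proportional to $g(y/u)$ with respect to $P$, and let $u\to\infty$. By (\ref{eq:levy}) and $u^{-2}=o(S(u))$, the logarithm of the normalizing constant is $-z\theta/u+o(S(u))$. In the same way,
\[
D=\theta-\theta_Q\sim\mu_1uS(u),\qquad\E_Q[Y^2]\sim\mu_2u^2S(u),\qquad\E_Q[\ell^2]\leq C_\alpha S(u).
\]
By (\ref{eq:identity}), it follows that
\[
\E_Q[\ell]=\frac{zD}u-\frac{\E_Q[Y^2]}{2u^2}+o(S(u))\sim\frac{z\mu_1}2S(u),\qquad
\frac{D^2}{\E_Q[Y^2]}\sim\frac{\mu_1}zS(u).
\]
Fix a small $\varepsilon>0$, and take $u=S^{-1}(N/n)$ with $N=(1-3\varepsilon)^{-2}t^2z/\mu_1$. Then $u\to\infty$ and $nS(u)\sim N$ as $n/t^2\to\infty$. So, for $N_0$ large,
\[
\frac{t^2V_Q}n\leq(1-2\varepsilon)^2D^2,\qquad n\E_Q[\ell]\leq\frac{z^2t^2}{2(1-4\varepsilon)^2},\qquad n\E_Q[\ell^2]\leq C_\alpha t^2.
\]
For $t$ large one has $N\geq1$ and hence $u\leq a_n$. By (\ref{eq:karamata}) and (\ref{eq:Rorder}),
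\[
D\geq c_\alpha b(u)\geq c_\alpha b(a_n)\geq c_\alpha'\sqrt{R_n(P)}.
\]
Lemma \ref{lem:change} now proves the claim, on choosing $\varepsilon$ small and then $t_0$ large.
\end{proof}

It remains to supply a candidate that is accurate on all of $\RV$. The one used here is a one-sided form of Peng's estimator \cite{peng}, which adds a Pareto estimate of the bias to a winsorized mean. For an integer $m\geq1$, put $M=Y_{(m+1)}$ and
\begin{equation}\label{eq:peng}
\hat\gamma=\frac1m\sum_{j=1}^m\log\frac{Y_{(j)}}M,\qquad
T_{n,m}=\frac1n\sum_{i=1}^nY_i^M+\frac{mM}n\cdot\frac{\hat\gamma}{1-\hat\gamma}.
\end{equation}
Here $\hat\gamma$ is Hill's estimator \cite{hill}. Set $T_{n,m}=0$ if $n\leq m$, $M=0$ or $\hat\gamma\geq1$. The number $m$ is held fixed as $n$ grows, and this is what removes the need for second-order conditions.

\begin{proposition}\label{prop:extrapolate}
Let $\alpha\in(1,2)$ and $\eta=(\gamma-1/2)/2$. There is $C=C(\alpha)$ such that, for all $m\geq C$ and $P\in\RV$,
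\[
\limsup_{n\to\infty}\Pr\left[|T_{n,m}-\theta|>Cm^{-\eta}a_n/n\right]\leq Cm^{-2\eta}.
\]
\end{proposition}

\begin{proof}
Let $U=U_{(m+1)}$ and $\mu=(1-U)^{-1}\int_U^1S^{-1}(s)\,ds$. Then $0\leq\mu\leq M$ and $\theta=UM+(1-U)\mu+b(M)$. Whenever (\ref{eq:peng}) applies,
\begin{multline}\label{eq:three}
n(T_{n,m}-\theta)=(m+1-nU)(M-\mu)\\
+\left(\frac{mM\hat\gamma}{1-\hat\gamma}-nb(M)\right)+\sum_{i:\,U_i>U}(Y_i-\mu).
\end{multline}
Given $U$, the last term is a centered sum of independent variables. Its conditional variance is at most $v_n=n(1-U)^{-1}\int\min(y,M)^2P(dy)$.

The variables $nU_{(j)}$, $j\leq m+1$, converge jointly in law to the first arrival times $\Gamma_j$ of a unit Poisson process. With $\Gamma=\Gamma_{m+1}$, regular variation and (\ref{eq:karamata}) give
\[
\left(nU,\frac M{a_n},\hat\gamma,\frac{nb(M)}{a_n},\frac{v_n}{a_n^2}\right)\Longrightarrow
\left(\Gamma,\Gamma^{-\gamma},\gamma\bar E,\frac{\gamma\Gamma^{1-\gamma}}{1-\gamma},\frac{2\Gamma^{1-2\gamma}}{2-\alpha}\right).
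\]
Here $\bar E=m^{-1}\sum_{j\leq m}\log(\Gamma/\Gamma_j)$ is distributed as an average of $m$ independent standard exponentials.

By Chebyshev's inequality, $|\Gamma-m|<m^{1/2+\eta}$ and $|\bar E-1|<m^{\eta-1/2}$ with probability at least $1-Cm^{-2\eta}$. Therefore, with limiting probability at least this large, $\hat\gamma$ is bounded away from one, the first two terms of (\ref{eq:three}) are at most $Cm^{1/2+\eta-\gamma}a_n=Cm^{-\eta}a_n$ in absolute value, and $v_n\leq Cm^{-4\eta}a_n^2$. Chebyshev's inequality, applied conditionally on $U$, bounds the last term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intro}]
Fix $k\geq8$ with $1/k<\delta/4$, and let $n_0=2k$. For large $\rho$, choose $t$ with $\rho(k,t)=\rho$, so that $(1-\delta/4)\rho\leq t^2\leq\rho$. Put $m=\lceil\rho^\rho\rceil$ and $\hat\theta_n^\rho=T_{n,m}^I$. This estimator is $\rho$-safe by Proposition \ref{prop:safe}.

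Let $P\in\RV$. Split the terms at $M=a_n$ as in the proof of that proposition, so that $\sqrt n\hat\sigma\leq(\sum_iA_i^2)^{1/2}+\Sigma$. For large $n$, (\ref{eq:karamata}) and $A_i\leq a_n$ give $\E[(\sum_iA_i^2)^2]\leq C_\alpha a_n^4$. Since $k\geq8$, (\ref{eq:tuples}) gives $\|\Sigma\|_4\leq2nb(a_n)$. Hence the length $|I|$ of the interval has $L^4$ norm at most $C_\alpha ta_n/n$.

Projection onto $I$ is a contraction, so
\[
|\hat\theta_n^\rho-\theta|\leq\min\{|T_{n,m}-\theta|,|I|\}+\dist(\theta,I).
\]
Bound the first term by Proposition \ref{prop:extrapolate}, using Cauchy--Schwarz on the exceptional event. Bound the second by Theorem \ref{thm:rv}(i) with $\delta/4$ in place of $\delta$. In view of (\ref{eq:Rorder}),
\begin{equation}\label{eq:final}
\limsup_{n\to\infty}\Rel(\hat\theta_n^\rho,P)\leq C_\alpha\rho\,m^{-\eta}+2\exp\{-(1-\delta/4)^2\rho z_\alpha^2/2\}.
\end{equation}
This implies (\ref{eq:upper}) for $\rho\geq\rho_0(\alpha,\delta)$. The converse (\ref{eq:lower}) is Theorem \ref{thm:rv}(ii) with $t^2=\rho$.
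\end{proof}

Both converses use safety only through Lemma \ref{lem:change}. They therefore hold for the larger class of estimators whose mean squared error is never more than $\rho$ times that of ordinary importance sampling.

\section{Algorithm and Practical Considerations}

Algorithm \ref{alg} takes the terms $y_i$, a candidate estimate $T$ and the parameters $k$ and $t$. Apart from computing the candidate, it needs $O(n)$ operations and no grid of thresholds.

\begin{algorithm}
\caption{Safe tail extrapolation}\label{alg}
\begin{algorithmic}[1]
\Procedure{safe\_estimate}{$\{y_i\}_{i=1}^n$, $T$, $k$, $t$}
\State $M\gets$ the $k$th largest of $y_1,\ldots,y_n$
\State $(\hat\theta,\hat\sigma)\gets$ mean and standard deviation of $\{\min(y_i,M)\}_{i=1}^n$
\State \textbf{Return} $\max\{\hat\theta-t\hat\sigma/\sqrt n,\ \min\{T,\ \hat\theta+t\hat\sigma/\sqrt n\}\}$
\EndProcedure
\end{algorithmic}
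\end{algorithm}

As in the balancing rule of \cite{orenstein}, a new estimate is accepted as long as it stays within a multiple of the winsorized standard error. Here the new estimate need not be a winsorized mean. It can be (\ref{eq:peng}), a Pareto smoothed estimate \cite{vehtari}, or an estimate that borrows a tail from other data \cite{fithian}. Proposition \ref{prop:safe} covers all of these without sample splitting.

Some cautions apply. The value $m=\lceil\rho^\rho\rceil$ is a convenient choice that does not involve $\alpha$. By (\ref{eq:final}), for a given $\alpha$ it suffices that $m$ be a power of the desired gain. The bound $\rho(k,t)$ is not claimed to be sharp for small $t$. Safety holds for every $n\geq2k$, but the sample size at which the gain appears depends on $P$, since regular variation says nothing about any bounded range of values. For the same reason, $I$ is not a distribution-free confidence interval.

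\section{Examples}

\subsection{Exponential and normal targets}

The exponential example of the introduction belongs to $\RV$ with $\alpha=\lambda/(\lambda-1)$. For a second example, take $f(x)=x^2$, $p=N(0,1)$ and $q=N(0,(1+\lambda)^{-1})$ with $\lambda>1$. Then $Y$ is proportional to $X^2e^{\lambda X^2/2}$, and its law is in $\RV$ with $\alpha=1+1/\lambda$. These are two of the families simulated in \cite{orenstein}, continued into the range $\alpha<2$. Both tails carry logarithmic factors, so neither approaches a Pareto tail at a polynomial rate. Theorem \ref{thm:intro} applies to them regardless.

Numerically, $z_{3/2}\approx0.551$. At $\alpha=3/2$, a large gain $G$ thus costs about $6.6\log G$. In general, (\ref{eq:H}) shows that for each $z\in(0,1)$ one has $H(z)\to-\infty$ as $\alpha\uparrow2$ and $H(z)\to\infty$ as $\alpha\downarrow1$. The constant $2/z_\alpha^2$ therefore tends to the Gaussian value $2$ as $\alpha\uparrow2$, and to infinity as $\alpha\downarrow1$.

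\subsection{Exact Pareto tails}

Suppose $S(y)=y^{-\alpha}$ for $y\geq1$, with $1<\alpha<2$, so that $R_n(P)\asymp n^{2/\alpha-2}$. Let $\bar\gamma$ be the average of the $\log Y_i$. The candidate $1/\max(1-\bar\gamma,1/n)$ has mean squared error $O(1/n)$, because the $\log Y_i$ are exponential with mean $1/\alpha<1$.

Theorem \ref{thm:rv} allows $t$ to grow with $n$. Together with Proposition \ref{prop:safe}, it shows that the rate $O(1/n)$ at this law is attainable by $(c\log n)$-safe estimators if
\[
c>\frac{2(2/\alpha-1)}{z_\alpha^2},
\]
and is not attainable if $c$ is below this threshold. At $\alpha=3/2$, restoring the usual Monte Carlo rate costs a worst-case factor of about $2.2\log n$.

\section{Conclusion}

For nonnegative importance sampling terms, tail extrapolation can be used without giving up a distribution-free guarantee. Clipping to a winsorized standard error interval provides the guarantee, and at large safety levels no other method loses essentially less. On regularly varying tails with $1<\alpha<2$, the best attainable gain over winsorization is exponential in the safety level, with exponent $z_\alpha^2/2$.

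Three questions remain open. The first is the exact trade-off for small $\rho$, which is the range most relevant to moderate sample sizes. The second is the case of signed terms, where the biases from the two tails can cancel. The third is self-normalized importance sampling, where the numerator and the denominator share the same extreme weights.

\end{document}
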